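# Single-Perturbation Approximation for Nonconvex Stochastic Gradient Descent and Global Cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order in the stepsize $\eta$, how long stochastic gradient descent (SGD) takes to reach a local minimizer from its worst initialization on a generic smooth nonconvex objective. The objective may have any number of saddles and may have manifolds of minimizers, provided that its stable and unstable manifolds meet transversally. We show that a whole run of SGD follows one gradient flow trajectory, started from a Gaussian perturbation of size $\sqrt\eta$. We then prove that the worst-case convergence time has a cutoff, at a location that does not depend on the noise distribution. Leaving all saddles takes at most $(1+o(1))(2\gamma\eta)^{-1}\log\eta^{-1}$ steps in total, where $\gamma$ is the weakest negative curvature. An example in the plane shows that both the cutoff and this bound can fail without transversality.

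## 1 Introduction

Many learning problems consist of minimizing a nonconvex function $f:\mathbb R^d\to\mathbb R$ from unbiased estimates of its gradient. With a constant stepsize $\eta$ and independent samples $\omega_0,\omega_1,\dots$, SGD is the iteration

$$X_{n+1}=X_n-\eta\big(\nabla f(X_n)+\xi(X_n,\omega_n)\big),\qquad \mathbb E\,\xi(x,\omega)=0. \tag{1}$$

For $O(1/\eta)$ steps, the iterates follow the gradient flow

$$\frac{d}{dt}\phi_t(x)=-\nabla f(\phi_t(x)),\qquad \phi_0(x)=x, \tag{2}$$

with fluctuations of order $\sqrt\eta$. A saddle with curvature $-\mu$ magnifies these fluctuations to constant size in about $(2\mu\eta)^{-1}\log\eta^{-1}$ steps. Global convergence is therefore decided on the time scale where the usual approximations of (1) stop being valid, an obstacle pointed out in [14, 18].

The behavior near one saddle is classical [16]. The open question concerns the whole landscape. A run may visit several saddles, and a badly chosen initialization, depending on $\eta$, can steer it from one to the next. The available upper bound for the approximating diffusion charges one logarithmic term for each saddle passed [27]. Large deviations give the convergence time on the exponential scale [2], which cannot resolve the cost of saddles. To our knowledge, the leading-order worst-case time has not been identified for any general class of objectives with saddles, even for the diffusion. Nor is it known whether convergence happens abruptly, that is, whether there is a *cutoff*.

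In this paper we answer both questions for the discrete iteration (1). Our class of objectives contains an open and dense set of smooth functions.

**Our Contributions.** We assume that the gradient flow is Morse–Bott–Smale and that the noise is nondegenerate at the saddles. The noise may have finite support and may vanish at the minimizers.

1. *One perturbation describes the run.* Over any horizon of order $\eta^{-1}\log\eta^{-1}$, SGD stays close to $\phi_{n\eta}(X_0+\sqrt\eta\,\zeta)$. The vector $\zeta$ is determined by an arbitrarily small initial fraction of the samples (Theorem 1).
2. *Escape times do not add up.* The total cost of all saddles is at most the cost of one escape along the weakest unstable direction (Theorems 2 and 3).
3. *Convergence has a cutoff.* Its location is a geometric quantity of the flow. Noiseless gradient descent with one initial perturbation has the same cutoff (Theorem 3). With a unique local minimizer, the mixing time has a cutoff as well (Corollary 1).
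4. *Transversality cannot be dropped* from the last two statements (Theorem 4).

**Related Literatures.** Kifer [16] found the exit time of a small-noise diffusion from a hyperbolic point. Bakhtin [3] described the passage through a network of saddles, under assumptions on the network and on the initial condition. Hu et al. [14] and Yang, Hu and Li [27] applied such ideas to diffusion models of SGD. The bound of [27] is the closest earlier result on the convergence time.

Barrera and Jara [4] proved cutoff for small-noise diffusions with a single, globally attracting equilibrium. Li et al. [17] linearized the noise near the stationary points of online PCA and predicted a cutoff for that algorithm heuristically. Lemma 3 below starts from the same kind of linearization. Sharp results for particular cases include [7] for Oja's algorithm and [9] for one-dimensional SGD. Dang and Rivière [6] obtained convergence rates for noiseless Morse–Smale flows from a fixed smooth initial density, under a linearizability assumption.

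**More Literatures.** Non-asymptotic analyses [12, 15] give polynomial bounds that hold uniformly over large classes of functions. We instead fix the objective and find the leading term. Du et al. [8] showed that random initialization can be much slower than repeated perturbation. Their construction joins saddles of index one to each other, and such connections are never transversal. Frankle et al. [11] observed that the outcome of training often becomes insensitive to SGD noise early on. Theorem 1 proves a small-stepsize statement of this kind.

Two tools come from dynamical systems. The link between transversality and shadowing is classical [19, 22], and Orvieto and Lucchi [20] applied shadowing to optimization. We prove a weighted version that allows critical manifolds. We also use Yomdin's method for bounding volume growth [28, 13]. The new step is to combine the two. Shadowing converts late noise into a tiny change of the initialization, and Yomdin's bound shows that such a change rarely matters.

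**Organization.** §2 states the assumptions. §3 gives the approximation theorem and its two deterministic ingredients. §4 treats the convergence time, and §5 concludes. Proofs are in Appendix A, and Appendix B works out an example.

## 2 Settings

Let $d\ge2$, and write $\mathbb B(x,r)$ for the closed Euclidean ball. Let $\mathcal K$ be a compact set of initializations with $\phi_t(\mathcal K)\subset\operatorname{int}\mathcal K$ for all $t>0$. A regular sublevel set of a coercive objective is an example.

**Assumption 1.** The function $f$ is $C^\infty$, with bounded derivatives of every positive order, and has the following properties.

(i) The critical points in $\mathcal K$ form finitely many disjoint compact connected submanifolds. At each critical point, the kernel of $\nabla^2f$ is the tangent space of the submanifold.

(ii) For every critical point $p$ and every critical submanifold $Q$ in $\mathcal K$, the unstable manifold $W^u(p)$ and the stable manifold $W^s(Q)$ satisfy
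$$T_zW^u(p)+T_zW^s(Q)=\mathbb R^d\qquad\text{for all }z\in W^u(p)\cap W^s(Q).$$

This is the Morse–Bott–Smale condition [1]. For isolated critical points it is the Morse–Smale condition, which is open and dense among smooth objectives [25, 21, 24].

Let $\mathcal M$ be the set of local minimizers in $\mathcal K$. We call all other critical points in $\mathcal K$ *saddles*, including local maximizers, and assume that there is at least one. Condition (ii) restricts only the orbits that run from one saddle to another.

**Assumption 2.** The samples $\omega_n$ are i.i.d., and the noise has the following properties.

(i) $\mathbb E\,\xi(x,\omega)=0$.

(ii) For some constant $B$, we have $|\xi(x,\omega)|\le B$ and $|\xi(x,\omega)-\xi(y,\omega)|\le B|x-y|$.

(iii) The covariance of $\xi(p,\omega)$ is positive definite at every saddle $p$.

The global bounds in both assumptions are a convenience. The trajectories we study remain near $\mathcal K$ with high probability, so $f$ and $\xi$ may be truncated far away.

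We use four curvature parameters:

- $\gamma$ is the smallest absolute value of a negative Hessian eigenvalue at any saddle.
- $\Gamma$ is the minimum over saddles $p$ of $|\lambda_{\min}(\nabla^2f(p))|$, so $\Gamma\ge\gamma>0$.
- $\lambda$ and $\Lambda$ are the smallest and largest positive Hessian eigenvalues on $\mathcal M$.

Write $d_{\mathcal M}$ for the distance to $\mathcal M$, and let $\mathcal M_\varrho=\{d_{\mathcal M}\le\varrho\}$. A Taylor expansion at the nearest minimizer shows that, along the flow near $\mathcal M$,

$$\lambda-O(d_{\mathcal M})\le-\tfrac{d}{dt}\log d_{\mathcal M}\le\Lambda+O(d_{\mathcal M}). \tag{3}$$

Fix $\varrho_0\in(0,1)$ so small that $\mathcal M_{4\varrho_0}\subset\mathcal K$ is a tubular neighborhood of $\mathcal M$ and

$$d_{\mathcal M}(\phi_t(z))\le e^{-\lambda t/2}d_{\mathcal M}(z)\qquad(z\in\mathcal M_{4\varrho_0},\ t\ge0). \tag{4}$$

By the stable manifold theorem for normally hyperbolic manifolds (see [1]), every orbit that stays in $\mathcal K$ for all $t\in\mathbb R$ lies in some $W^u(p)\cap W^s(Q)$. At the critical points, $W^u(p)$ is tangent to the negative eigenspace of the Hessian and $W^s(Q)$ to the nonnegative eigenspace. Hence, as $t\to\infty$,

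$$|D\phi_t(z)u|\le e^{o(t)}\quad\text{for }u\in T_zW^s(Q),\qquad |D\phi_{-t}(z)u|\le e^{-\gamma t+o(t)}\quad\text{for }u\in T_zW^u(p). \tag{5}$$

Finally, put $\Phi=\phi_1$ and $\mathcal K_1=\Phi^{-1}(\mathcal K)$. The set $\mathcal K_1$ is a compact, forward invariant neighborhood of $\mathcal K$.

## 3 A Theory of Single-Perturbation Approximation for SGD

### 3.1 Global ODE Approximation

Near a saddle, SGD can separate from the flow that has the same initial point. One random correction of that initial point restores the approximation through all subsequent saddles.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\alpha,L_0>0$. There is $c>0$ such that the following holds for all sufficiently small $\eta$ and every $X_0=x\in\mathcal K$. There is a centered random vector $\zeta$ with $\mathbb E|\zeta|^2\le1/c$, determined by the first $\alpha\eta^{-1}\log\eta^{-1}$ samples, such that*

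$$\mathbb P\Big(\max_{n\le L_0\eta^{-1}\log\eta^{-1}}\big|X_n-\phi_{n\eta}(x+\sqrt\eta\,\zeta)\big|>\eta^c\Big)\le\eta^c. \tag{6}$$

*On an enlarged probability space, (6) also holds with $\zeta$ replaced by a centered Gaussian vector with the same covariance.*

In particular, two runs that share this prefix of samples stay within $2\eta^c$ of each other with high probability, even if their later samples are independent.

### 3.2 Shadowing and Local Complexity

The first ingredient says that an approximate orbit is close to an exact one, and that late errors can be absorbed by exponentially small changes at time zero.

**Proposition 1.** *For every $a\in(0,\gamma/2)$ there are $C,\delta_0>0$ with the following property, for every $n\ge1$. Let $w_0,\dots,w_n\in(0,\delta_0]$ and $z_0,\dots,z_n\in\mathbb R^d$ satisfy $z_0\in\mathcal K_1$ and*
$$e^a\le w_j/w_{j-1}\le e^{\gamma-a},\qquad |z_j-\Phi(z_{j-1})|\le w_j\qquad(1\le j\le n).$$

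*(i) Whenever $|g_j|\le w_j$, the equations $u_j=D\Phi(z_{j-1})u_{j-1}+g_j$ have a solution $u_0,\dots,u_n$ with $|u_j|\le Cw_j$.*

*(ii) There is $y$ with $|\Phi^j(y)-z_j|\le Cw_j$ for $0\le j\le n$.*

A small change of the initialization could still alter the outcome if different outcomes were finely interleaved. The second ingredient excludes this. Let $\mathcal S$ consist of the hypersurfaces $\{d_{\mathcal M}=\varrho\}$ for $0<\varrho\le\varrho_0$, together with the intersections of $\mathcal K_1$ with hyperplanes on which one coordinate is constant.

**Proposition 2.** *For every $a>0$ there is $C$ such that, for all $S\in\mathcal S$, $n\ge0$, $x\in\mathbb R^d$ and $0<r\le R\le1$, the set*
$$\mathcal K_1\cap\mathbb B(x,R)\cap\Phi^{-n}(S)$$
*can be covered by $Ce^{an}R^{-a}(R/r)^{d-1}$ balls of radius $r$.*

## 4 Global Cutoff Analysis of SGD

### 4.1 Crossing Time Estimate

The convergence time of SGD turns out to be the last time at which a whole ball of initializations has failed to converge under the flow. Define

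$$T(r,\varrho)=\sup\big\{t\ge0:\ \phi_t(\mathbb B(x,r))\cap\mathcal M_\varrho=\emptyset\ \text{ for some }x\in\mathcal K\big\}. \tag{7}$$

**Theorem 2.** *Under Assumption 1, as $r\to0$ and uniformly in $\varrho\in[r,\varrho_0]$,*

$$\frac{\log r^{-1}}{\Gamma}+\frac{\log\varrho^{-1}}{\Lambda}-o(\log r^{-1})\ \le\ T(r,\varrho)\ \le\ \frac{\log r^{-1}}{\gamma}+\frac{\log\varrho^{-1}}{\lambda}+o(\log r^{-1}).$$

### 4.2 Cutoff for Convergence and Mixing

Choose any target radius $\varrho=\varrho(\eta)\in[\sqrt\eta\log\eta^{-1},\varrho_0]$, and set

$$\tau=\min\{n:X_n\in\mathcal M_\varrho\},\qquad N_\eta=\eta^{-1}\,T(\sqrt\eta,\varrho).$$

**Theorem 3.** *Under Assumptions 1 and 2, for every $\delta\in(0,1)$,*

$$\lim_{\eta\to0}\ \sup_{x\in\mathcal K}\mathbb P_x\big(\tau>(1-\delta)N_\eta\big)=1,\qquad \lim_{\eta\to0}\ \sup_{x\in\mathcal K}\mathbb P_x\big(\tau>(1+\delta)N_\eta\big)=0.$$

*The same limits hold for noiseless gradient descent started from a uniform point of $\mathbb B(x,\sqrt\eta)$.*

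For fixed $\varrho$, the time $\tau$ measures the escape from all saddles, and Theorem 2 gives

$$\frac{1-o(1)}{2\Gamma}\,\eta^{-1}\log\eta^{-1}\ \le\ N_\eta\ \le\ \frac{1+o(1)}{2\gamma}\,\eta^{-1}\log\eta^{-1}. \tag{8}$$

Neither leading constant involves the number of saddles. The two agree whenever the weakest negative curvature occurs at a saddle with one unstable direction.

Theorem 3 also gives the mixing time. For finite-sum objectives the law of $X_n$ has finite support, so we use a Wasserstein distance at the scale of the stationary fluctuations:

$$W_\eta(\mu,\nu)=\inf_{X\sim\mu,\ X'\sim\nu}\mathbb E\min\big(1,|X-X'|/\sqrt\eta\big).$$

**Corollary 1.** *Suppose in addition that $\mathcal M$ is a single point and that (1) preserves $\mathcal K$ for small $\eta$. Let $\pi_\eta$ be any stationary law on $\mathcal K$, and take $\varrho=\sqrt\eta\log\eta^{-1}$. For fixed $\theta>0$, as $\eta\to0$,*

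$$\sup_{x\in\mathcal K}W_\eta\big(\mathrm{Law}_x(X_{\lfloor\theta N_\eta\rfloor}),\pi_\eta\big)\longrightarrow\begin{cases}1,&\theta<1,\\0,&\theta>1.\end{cases}$$

### 4.3 Failure without Transversality

**Theorem 4.** *There is an example in $\mathbb R^2$, with nondegenerate critical points, that satisfies all assumptions except 1(ii) and has the following property for $\varrho=\varrho_0$. There are $q>0$ and $1/\gamma<c_1<c_2$ such that, for all small $\eta$,*

$$q\le\sup_{x\in\mathcal K}\mathbb P_x\Big(\tau>\frac c2\,\eta^{-1}\log\eta^{-1}\Big)\le1-q\qquad\text{for every }c\in[c_1,c_2].$$

*Thus there is no cutoff, and the upper bound in (8) is exceeded with constant probability.*

## 5 Concluding Remarks

**Role of the Noise.** Under transversality, noise at every step and a single initial perturbation give the same worst-case time to leading order. In the example of Theorem 4, a nontransversal connection erases the early fluctuation in one direction. Later noise then decides which route the run takes.

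**Scope.** Our results concern a fixed objective as $\eta\to0$. How small $\eta$ must be depends on the dimension and on how close the flow is to violating transversality. We do not bound the width of the cutoff window beyond $o(N_\eta)$.

**Explicit Constants.** Formula (7) locates the cutoff for every objective in our class. When the two bounds of Theorem 2 differ, it has to be evaluated from the flow, as in Appendix B. We do not know whether $T(r,\varrho_0)/\log r^{-1}$ converges for every smooth Morse–Smale objective.

## A Proofs of Auxiliary Results

Constants $C,c>0$ may change between lines. They may depend on $f$, $\mathcal K$, the noise and fixed auxiliary parameters, but never on $\eta$, the initialization or the length of an orbit. The letter $H$ denotes constants that depend only on $f$ and $B$. The first two spatial derivatives of $\phi_t$ are bounded by $e^{H(1+|t|)}$.

### A.1 Analysis of the Flow

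**Proof of Proposition 1.** Since $\Phi(\mathcal K_1)=\mathcal K\subset\operatorname{int}\mathcal K_1$, all $z_j$ lie in $\mathcal K_1$ when $\delta_0$ is small. Put $A_j=(w_{j-1}/w_j)D\Phi(z_{j-1})$. These matrices and their inverses are uniformly bounded. Define

$$(\mathcal Lv)_j=v_j-A_jv_{j-1}\quad(1\le j\le n).$$

The adjoint acts on $q=(q_1,\dots,q_n)$ by

$$(\mathcal L^*q)_j=q_j-A_{j+1}^\top q_{j+1}\quad(0\le j\le n),$$

where terms containing $q_0$ or $q_{n+1}$ are omitted. Sequence norms use the Euclidean norm of each entry.

*Step 1: for small $\delta_0$ there is $C_1$ with $\|q\|_\infty\le C_1\|\mathcal L^*q\|_\infty$.* Otherwise there are instances with $\delta_0\to0$, $\|\mathcal L^*q\|_\infty\to0$ and $\|q\|_\infty=|q_i|=1$. Both $i$ and $n-i$ tend to infinity, because the equations at the two ends force any bounded number of end entries to tend to zero.

Shift $i$ to $0$ and pass to a diagonal subsequence. The points converge to an exact two-sided orbit $z_j=\Phi^j(z_0)$ in $\mathcal K_1$, whose flow orbit therefore lies in $\mathcal K$. The normalized weights converge to numbers $W_j$ with

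$$W_0=1,\qquad W_j\ge e^{aj},\qquad W_{-j}\ge e^{-(\gamma-a)j}\qquad(j\ge0).$$

The limiting sequence $q$ is bounded, has $|q_0|=1$, and satisfies $q_j=A_{j+1}^\top q_{j+1}$ for all $j\in\mathbb Z$. Hence, for each $u\in\mathbb R^d$, the number

$$\big\langle q_j,\ D\Phi^j(z_0)u/W_j\big\rangle$$

does not depend on $j$. Let $z_0\in W^u(p)\cap W^s(Q)$. By (5), this number tends to zero as $j\to+\infty$ if $u\in T_{z_0}W^s(Q)$. It tends to zero as $j\to-\infty$ if $u\in T_{z_0}W^u(p)$. Transversality gives $q_0=0$, a contradiction.

*Step 2: duality.* Fix $i$ and put $\tilde q_j=e^{-c|j-i|}q_j$, with $c\le1$. Then

$$|(\mathcal L^*\tilde q)_j|\le e^{-c|j-i|}|(\mathcal L^*q)_j|+Cc\|\tilde q\|_\infty .$$

For a sufficiently small fixed $c$, Step 1 gives

$$|q_i|\le2C_1\sum_je^{-c|j-i|}|(\mathcal L^*q)_j|.$$

Summing over $i$ yields $\|q\|_1\le C_2\|\mathcal L^*q\|_1$. By the Hahn–Banach theorem, every $h$ equals $\mathcal Lv$ for some $v$ with $\|v\|_\infty\le C_2\|h\|_\infty$. Taking $h_j=g_j/w_j$ and $u_j=w_jv_j$ proves (i).

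*Step 3: the nonlinear equation.* The sequence $z_j+w_jv_j$ is an exact orbit if and only if $\mathcal Lv=h+\mathcal Q(v)$. Here $h_j=(\Phi(z_{j-1})-z_j)/w_j$, so $\|h\|_\infty\le1$, and

$$\mathcal Q(v)_j=w_j^{-1}\big[\Phi(z_{j-1}+w_{j-1}v_{j-1})-\Phi(z_{j-1})-w_{j-1}D\Phi(z_{j-1})v_{j-1}\big].$$

We have $\mathcal Q(0)=0$. On the ball $\|v\|_\infty\le2C_2$, the map $\mathcal Q$ has Lipschitz constant $O(\delta_0)$, which we make at most $1/(2C_2)$. Starting from $v^0=0$, use Step 2 to solve

$$\mathcal Lv^1=h,\qquad\mathcal L(v^{k+1}-v^k)=\mathcal Q(v^k)-\mathcal Q(v^{k-1}).$$

Then $\|v^{k+1}-v^k\|_\infty\le2^{-k}C_2$, and the limit gives the orbit in (ii). ∎

For Proposition 2, fix an integer $k\ge2$ and put $l=d-1$. A *chart* is a $C^k$ map on $(0,1)^l$ whose derivatives of orders $1,\dots,k$ have norm at most one. We use the Yomdin–Gromov algebraic lemma [13, 5] in the following form:

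> If $P:\mathbb R^l\to\mathbb R^d$ is a polynomial of degree at most $k$, then $\{(u,P(u)):u\in(0,1)^l,\ |P(u)|\le2\}$ is a union of at most $C(k,d)$ images of charts.

It has a standard consequence, whose proof we recall. Below, $C_k$ and $c_k$ depend only on $k$ and $d$.

**Claim.** *Let $M\ge1$, and let $F:\mathbb R^d\to\mathbb R^d$ have derivatives of orders $1,\dots,k$ bounded by $M$. For any chart $\sigma$, the part of $F(\operatorname{im}\sigma)$ inside any unit ball is covered by $C_kM^{l/k}$ charts.*

*Proof.* Translate the ball to the origin. The chain rule gives $\|D^k(F\circ\sigma)\|\le C_kM$. Cover $(0,1)^l$ by $C_kM^{l/k}$ open subcubes of side $c_kM^{-1/k}$, and rescale each to $(0,1)^l$. For small $c_k$, each resulting map $G$ is within $1$ in $C^k$ norm of its Taylor polynomial $P$ of degree $k-1$. In particular $\{|G|\le1\}\subset\{|P|\le2\}$.

The algebraic lemma covers the latter set by $C_k$ maps $\psi$ such that both $\psi$ and $P\circ\psi$ are charts. Each map $G\circ\psi=P\circ\psi+(G-P)\circ\psi$ has derivatives bounded by $C_k$. One more subdivision into $C_k$ cubes finishes the proof. ∎

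**Proof of Proposition 2.** Choose $k$ with $(H+1)l/k\le a/3$, where $H=\sup\|\nabla^2f\|$. Then choose an integer $m\ge1$ with $C_k\le e^{am/3}$, and put $\Psi=\Phi^m$. For a sufficiently small $\rho\le1$, the map $z\mapsto\Psi^{-1}(\rho z)/\rho$ has all derivatives of orders $1,\dots,k$ bounded by $e^{Hm}$.

Every $\Psi$-invariant probability measure on $\mathcal K_1$ integrates $f-f\circ\Psi$ to zero. It is therefore carried by fixed points and has entropy zero. By the variational principle [26], $\Psi$ has zero topological entropy on $\mathcal K_1$. Write $n=hm+m'$ with $0\le m'<m$. It follows that $\mathcal K_1$ is covered by at most $Ce^{an/3}$ sets of the form

$$V_z=\{y:|\Psi^i(y)-\Psi^i(z)|\le\rho\ \text{ for }0\le i\le h\}.$$

Fix one such $z$ and define

$$S_h=\Phi^{-m'}(S),\qquad S_{i-1}=\Psi^{-1}(S_i)\cap\mathbb B(\Psi^{i-1}(z),\rho).$$

Then $V_z\cap\Phi^{-n}(S)\subset S_0$. The set $S_h/\rho$ is covered by $C$ charts, uniformly over $S\in\mathcal S$. For the tube boundaries, this follows from the parametrization $(p,\nu)\mapsto p+\varrho\nu$ by the compact unit normal bundle of $\mathcal M$. Applying the claim $h$ times covers $S_0/\rho$ by

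$$C\big(C_ke^{Hml/k}\big)^h\le Ce^{2an/3}$$

charts. Apply it once more with $F(w)=(\rho/R)w$ and $M=1/R$. This covers $(S_0\cap\mathbb B(x,R))/R$ by $Ce^{2an/3}R^{-a}$ charts. Each chart is covered by $C(R/r)^l$ balls of radius $r/R$. Summing over $z$ proves the proposition. ∎

We also need the following fact. The continuous function $f-f\circ\Phi$ is positive off the critical set, and $f$ is bounded on $\mathcal K_1$. Hence:

> (F) For each $\rho>0$, every orbit from $\mathcal K_1$ is within $\rho$ of the critical set at some positive integer time bounded in terms of $\rho$.

### A.2 Analysis of Algorithm

Fix $L\ge1$ and a small $b\in(0,1/10)$. Throughout, $\eta$ is sufficiently small and

$$\varepsilon=\sqrt\eta,\quad\ell=\log\varepsilon^{-1},\quad\Delta=\varepsilon\ell^{3/4},\quad r=\varepsilon^{1+b},\quad s=\lceil6b\ell/\gamma\rceil,\quad X(t)=X_{\lfloor t/\eta\rfloor}.$$

We take $b$ small enough that $s\le\ell$ and $e^{Hs}\le\varepsilon^{-1/4}$ for each of the finitely many constants $H$ below.

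**Lemma 1.** *With probability at least $1-\eta$,*

$$|X(t+u)-\phi_u(X(t))|\le\Delta\qquad\text{for all }t\le L\ell,\ u\in[0,1].$$

*On this event, if $d_{\mathcal M}(X(t))\le3\varrho_0$, then for all $u\ge0$ with $t+u\le L\ell$,*

$$d_{\mathcal M}(X(t+u))\le e^{-\lambda u/2}d_{\mathcal M}(X(t))+C\Delta. \tag{9}$$

*Proof.* Consider a sum $\eta\sum\xi(X_n,\omega_n)$ over at most $\eta^{-1}+1$ consecutive steps. By the Azuma–Hoeffding inequality, its norm exceeds $c\Delta$ with probability at most $Ce^{-c'\ell^{3/2}}$. There are only polynomially many such sums in $1/\eta$. A union bound and Gronwall's inequality give the first statement. Iterating (4) over unit time intervals gives (9). ∎

**Lemma 2 (late errors).** *Let $s\le n\le L\ell$ and $z_0\in\mathcal K_1$. Suppose that $z_j=\Phi^j(z_0)$ for $j<s$, and that $|z_j-\Phi(z_{j-1})|\le\varepsilon^{1-b}$ for $s\le j\le n$. Then some $y\in\mathbb B(z_0,r)$ satisfies $|\Phi^j(y)-z_j|\le\varepsilon^{1-2b}$ for all $j\le n$.*

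*Proof.* Apply Proposition 1(ii) with $a=\min(b/(2L),\gamma/4)$ and

$$w_j=\varepsilon^{1-b}e^{-\gamma(s-j)/2}\quad(j\le s),\qquad w_j=\varepsilon^{1-b}e^{a(j-s)}\quad(j\ge s).$$

Then $w_0\le\varepsilon^{1+2b}$ and $w_j\le\varepsilon^{1-3b/2}$ for all $j$. ∎

Choose $\rho_1\le\varrho_0$ so small that the noise covariance is at least $cI$ along $\phi_u(z)$, $0\le u\le1$, whenever $z$ is within $\rho_1$ of a saddle. By (F), there is $j_*$ such that every orbit from $\mathcal K$ is within $\rho_1$ of the critical set at some integer time $j\le j_*$. We say that $x\in\mathcal K$ has *saddle type* if $\Phi^j(x)$ is within $\rho_1$ of a saddle for some $j\le j_*$.

**Lemma 3 (early noise).** *For $X_0=x\in\mathcal K$ there is a vector $\zeta=\sum_{n<\lfloor s/\eta\rfloor}\zeta_n$, where $\zeta_n$ is a centered function of $\omega_n$ and $|\zeta_n|\le C\varepsilon e^{-\gamma n\eta/2}$, with the following properties. Put $y_0=x+\varepsilon\zeta$.*

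*(i) With probability at least $1-\varepsilon^{b/2}$, we have $|\zeta|\le\ell$ and $|X(s)-\Phi^s(y_0)|\le\varepsilon^{1-b}$.*

*(ii) If $x$ has saddle type, then $\sup_z\mathbb P(|y_0-z|\le2r)\le C\varepsilon^{bd}$.*

*Proof.* Write $N=\lfloor s/\eta\rfloor$, $J_t=D\phi_t(x)$ and $\xi_n=\xi(\phi_{n\eta}(x),\omega_n)$. The vectors $\xi_n$ are independent.

*Linearization.* Let $Y_n=\phi_{-n\eta}(X_n)$. Since $X_{n+1}=\phi_\eta(X_n)-\eta\xi(X_n,\omega_n)+O(\eta^2)$, we have, for $n<N$,

$$Y_{n+1}-Y_n=-\eta\,D\phi_{-n\eta}(X_n)\,\xi(X_n,\omega_n)+O(\eta^2e^{Hs}).$$

The main terms are martingale differences. Hence $Y_n-x$ and $X_n-\phi_{n\eta}(x)$ have $L^2$ norm at most $\varepsilon e^{Hs}$. By the Lipschitz bounds, replacing $X_n$ by $\phi_{n\eta}(x)$ in the martingale changes its sum by at most $\eta e^{Hs}$ in $L^2$. A Taylor expansion of $\phi_s$ at $x$ now gives

$$X(s)=\phi_s(x)-\eta\sum_{n<N}J_sJ_{n\eta}^{-1}\xi_n+E,\qquad\mathbb E|E|\le\eta e^{Hs}. \tag{10}$$

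*Moving the noise to time zero.* Put $a=\gamma/24$. We construct deterministic matrices $B_t$, $0\le t\le s$, such that

$$\|B_t\|\le Ce^{-\gamma t/2},\qquad\|J_s(J_t^{-1}-B_t)\|\le Ce^{as}. \tag{11}$$

For $t\le j_*+1$, take $B_t=J_t^{-1}$.

For a larger integer $j$ and a standard basis vector $\mathbf e$, apply Proposition 1(i) along the exact orbit of $x$, with $g_j=\mathbf e$ and all other $g_i=0$. Use the weights $e^{-\gamma(j-i)/2}$ for $i\le j$ and $e^{a(i-j)}$ for $i\ge j$. The restriction $w_i\le\delta_0$ is met by rescaling, since the equations are linear and the orbit is exact. The solution satisfies

$$u_s=J_su_0+J_sJ_j^{-1}\mathbf e,\qquad|u_0|\le Ce^{-\gamma j/2},\qquad|u_s|\le Ce^{as}.$$

Set $B_j\mathbf e=-u_0$. For the remaining $t$, put $j=\lceil t\rceil$ and $B_t=B_jD\phi_{j-t}(\phi_t(x))$. This proves (11).

Define $\zeta_n=-\varepsilon B_{n\eta}\xi_n$. Then $\mathbb E|\zeta|^2\le C$, and Hoeffding's inequality gives $\mathbb P(|\zeta|>\ell)\le Ce^{-c\ell^2}$. Moreover,

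$$\Phi^s(y_0)=\phi_s(x)+\varepsilon J_s\zeta+O(\eta e^{Hs}|\zeta|^2).$$

Subtracting this from (10), and using independence and (11), gives

$$\mathbb E|X(s)-\Phi^s(y_0)|\le C\varepsilon\sqrt s\,e^{as}+C\eta e^{Hs}\le C\sqrt\ell\,\varepsilon^{1-b/4}.$$

Markov's inequality proves (i).

*Small balls.* If $x$ has saddle type, at least $1/(2\eta)$ of the $\zeta_n$ have covariance at least $c\eta I$. They also have norm at most $C\varepsilon$. Expanding their characteristic functions gives

$$|\mathbb Ee^{i\langle\theta,\zeta\rangle}|\le e^{-c|\theta|^2}\qquad(|\theta|\le c/\varepsilon).$$

Esseen's inequality [10] states that

$$\sup_z\mathbb P(|\zeta-z|\le h)\le C_dh^d\int_{|\theta|\le1/h}|\mathbb Ee^{i\langle\theta,\zeta\rangle}|\,d\theta.$$

Taking $h=2\varepsilon^b$ proves (ii). ∎

**Lemma 4.** *Let $\mathbb B_0=\mathbb B(y_0,r)$.*

*(i) On the events of Lemmas 1 and 3(i), some $y\in\mathbb B_0$ satisfies $|\Phi^j(y)-X(j)|\le\varepsilon^{1-2b}$ for all integers $s\le j\le L\ell$.*

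*(ii) If $x$ has saddle type, then $\mathbb P(\Phi^n(\mathbb B_0)\cap S\ne\emptyset)\le\varepsilon^{b/2}$ for each $S\in\mathcal S$ and each $n\le L\ell$.*

*(iii) If $x$ does not have saddle type and $|\zeta|\le\ell$, then $\operatorname{diam}\Phi^n(\mathbb B_0)\le Cr$ for all $n\ge0$.*

*Proof.* For (i), apply Lemma 2 to the sequence that equals $\Phi^j(y_0)$ for $j<s$ and $X(j)$ for $j\ge s$.

For (ii), put $R=2\varepsilon\ell$. When $|\zeta|\le\ell$, we have $\mathbb B_0\subset\mathbb B(x,R)\subset\mathcal K_1$. Take the cover from Proposition 2 with $a=b/(4(L+1))$. If $\Phi^n(\mathbb B_0)$ meets $S$, then $y_0$ is within $2r$ of one of the centers. By Lemma 3(ii), the probability is at most

$$Ce^{-c\ell^2}+C\varepsilon^{-b/4}\big(\ell\varepsilon^{-b}\big)^{d-1}\varepsilon^{bd}\le\varepsilon^{b/2}.$$

For (iii), there is $j\le j_*$ with $\Phi^j(x)\in\mathcal M_{\varrho_0}$, and hence $\Phi^j(\mathbb B_0)\subset\mathcal M_{2\varrho_0}$. In that tube $\nabla^2f\succeq-Cd_{\mathcal M}I$, and the integral of $d_{\mathcal M}$ along orbits is bounded by (4). Therefore $\|D\phi_t\|\le C$ on $\mathbb B_0$ for all $t\ge0$. ∎

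### A.3 Proof of Theorem 1

Take $L=2L_0+1$, and take $b$ so small that $s\le\alpha\log\eta^{-1}$. Let $\zeta$ be the vector from Lemma 3.

Consider the cubic grid of mesh $\varepsilon^{b/4}$. At most $C\varepsilon^{-b/4}$ of its hyperplanes meet $\mathcal K_1$. If $x$ has saddle type, Lemma 4(ii) shows that, outside an event of probability $C\ell\varepsilon^{b/4}$, none of the connected sets $\Phi^j(\mathbb B_0)$ with $j\le L\ell$ meets these hyperplanes. Each then lies in a single cube, so

$$\operatorname{diam}\Phi^j(\mathbb B_0)\le\sqrt d\,\varepsilon^{b/4}\qquad(j\le L\ell).$$

For the other initializations, the same bound follows from Lemma 4(iii). Combining it with Lemma 4(i), we find that every $y'\in\mathbb B_0$ satisfies

$$|X(j)-\Phi^j(y')|\le C\varepsilon^{b/4}\qquad(s\le j\le L\ell).$$

For $j<s$, both points are within $C\varepsilon\ell e^{Hs}\le\varepsilon^{1/2}$ of $\Phi^j(x)$. Lemma 1 extends the bound to noninteger times. Taking $y'=y_0$ proves (6) for a sufficiently small $c\le b/10$.

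For the Gaussian version, we use Yurinskii's coupling [23, Chapter 10, Theorem 10]. It applies to a sum $\zeta$ of independent centered vectors $\zeta_n$ in $\mathbb R^d$. For any $h>0$, it provides a centered Gaussian vector $\zeta'$ with the same covariance such that

$$\mathbb P(|\zeta-\zeta'|>3h)\le C_d\,\beta\,(1+|\log\beta|),\qquad\beta=h^{-3}\sum_n\mathbb E|\zeta_n|^3.$$

Here $\sum_n\mathbb E|\zeta_n|^3\le C\varepsilon$. With $3h=\varepsilon^b$, we get $x+\varepsilon\zeta'\in\mathbb B_0$ except with probability $C\ell\varepsilon^{1-3b}$. ∎

### A.4 Proof of Theorem 2

In this subsection $r$ is the free parameter of (7).

*Lower bound.* Let $p$ be a saddle with $\lambda_{\min}(\nabla^2f(p))=-\Gamma$, and let $a>0$. For small $\rho$, the distance to $p$ grows at exponential rate at most $\Gamma+a$ inside $\mathbb B(p,\rho)$. By (3), $d_{\mathcal M}$ decays at rate at most $\Lambda+a$ inside $\mathcal M_\rho$. Hence no orbit from $\mathbb B(p,r)$ reaches $\mathcal M_\varrho$ before time

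$$\frac{\log(\rho/r)}{\Gamma+a}+\frac{\log(\rho/\varrho)}{\Lambda+a}.$$

Since $a$ is arbitrary, the lower bound follows.

*A route using small jumps.* We first show that there is $C_0$ with the following property. For small $\delta$, every point of $\mathcal K$ starts a sequence with $|z_j-\Phi(z_{j-1})|\le\delta$ that reaches $\mathcal M_{\varrho_0}$ within $C_0\log\delta^{-1}$ steps. We use the two-trajectory argument of [15].

By Assumption 1(i), on $\mathcal K_1$ the quantity $|\nabla f|^2$ is at least a constant times the distance from $f$ to the finite set of critical values. The length of an orbit segment is $\int|df|/|\nabla f|$. Thus a segment along which $f$ drops by $h$ has length at most $C\sqrt h$.

Choose $\rho$ so that the Hessian varies by at most $\gamma/8$ over distance $\rho$. Let $z$ be within $\rho/4$ of a saddle $p$, and let $\mathbf e$ be a unit vector in the negative eigenspace at $p$. Split

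$$v(t)=\phi_t(z+\delta\mathbf e)-\phi_t(z)=v_-+v_+$$

along that eigenspace and its orthogonal complement. While both orbits lie in $\mathbb B(p,\rho)$ and $|v_-|\ge|v_+|$,

$$\frac{d}{dt}\big(|v_-|^2-|v_+|^2\big)\ge2\gamma|v_-|^2-\frac\gamma4|v|^2\ge\gamma\big(|v_-|^2-|v_+|^2\big).$$

The condition $|v_-|\ge|v_+|$ therefore persists, and one of the two orbits leaves the ball within time $C\log\delta^{-1}$. That orbit travels at least $\rho/2$, so $f$ drops by a fixed amount. The optional jump raises $f$ by only $O(\delta)$.

By (F), after a bounded number of further exact steps we are either in $\mathcal M_{\varrho_0}$ or again within $\rho/4$ of a saddle. Since $f$ is bounded on $\mathcal K_1$, there are only boundedly many rounds. This gives $C_0$.

*Upper bound.* Fix $a>0$ smaller than $\gamma/2$, $\lambda$ and $1/(2C_0)$. Let $C,\delta_0$ be the constants of Proposition 1. Fix a small $\delta$ with $\sqrt\delta\le\delta_0$ and $C\sqrt\delta\le\varrho_0$.

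Given $x\in\mathcal K$, follow its exact orbit for

$$m=\big\lceil\log(C\delta/r)/(\gamma-a)\big\rceil$$

steps, and then follow the route above. Use the weights $\delta e^{-(\gamma-a)(m-j)}$ for $j\le m$, and $\delta e^{a(j-m)}\le\sqrt\delta$ afterwards. Proposition 1(ii) gives $y\in\mathbb B(x,r)$ whose exact orbit is in $\mathcal M_{2\varrho_0}$ by time $m+C_0\log\delta^{-1}$. By (3) and (4), this orbit is in $\mathcal M_\varrho$ at all times after

$$\frac{\log r^{-1}}{\gamma-a}+\frac{\log\varrho^{-1}}{\lambda-a}+C_a,$$

where $C_a$ does not depend on $x$, $r$ or $\varrho$. Since $a$ is arbitrary, the upper bound follows. ∎

### A.5 Proof of Theorem 3 and Corollary 1

Let $T=T(\varepsilon,\varrho)$. By Theorem 2, $c\ell\le T\le C\ell$. Fix $L$ with $3T+3\ell\le L\ell$, and put $s'=\lceil6b\ell/\lambda\rceil$. Choose $b$ so small that

$$s+2s'+2<\min(\delta T,\ell).$$

We have $e^{-\lambda s'/2}\le\varepsilon^{3b}$ and $\Delta=o(\varrho)$. Therefore (4) and (9) give the following statement:

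> (G) From a point with $d_{\mathcal M}\le\varrho+2\varepsilon^{1-2b}$, the flow is in $\mathcal M_\varrho$ after time $s'$. On the event of Lemma 1, the same holds for SGD.

*Lower bound.* By (7) and the forward invariance of $\mathcal M_\varrho$, there is $x\in\mathcal K$ such that no orbit from $\mathbb B(x,\varepsilon)$ enters $\mathcal M_\varrho$ by time $T-1$. Start SGD at $\Phi^s(x)\in\mathcal K$, and work on the event of Lemma 1. Apply Lemma 2 to

$$x,\ \Phi(x),\ \dots,\ \Phi^{s-1}(x),\ X(0),\ X(1),\ \dots$$

It gives $y\in\mathbb B(x,\varepsilon)$ with $|\Phi^{s+j}(y)-X(j)|\le\varepsilon^{1-2b}$.

Suppose that $\eta\tau\le T$, and put $j=\lceil\eta\tau\rceil$. Then $d_{\mathcal M}(X(j))\le\varrho+\Delta$, so (G) gives $\Phi^{s+j+s'}(y)\in\mathcal M_\varrho$. Hence $s+j+s'>T-1$, and

$$\eta\tau>T-s-s'-2>(1-\delta)T.$$

This proves the first limit.

*Upper bound.* Put $m=\lfloor T\rfloor+1$ and $n=s+m+s'$. We claim that

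$$\Phi^n(\mathbb B(x',r))\cap\mathcal M_\varrho\ne\emptyset\qquad\text{for every }x'\in\mathcal K_1. \tag{12}$$

Indeed, $\Phi^s(x')\in\mathcal K$ and $m>T$, so some $z\in\mathbb B(\Phi^s(x'),\varepsilon)$ has $\Phi^m(z)\in\mathcal M_\varrho$. Apply Lemma 2 to $x',\dots,\Phi^{s-1}(x'),z,\dots,\Phi^m(z)$, and then apply (G). This proves (12).

Now start SGD at any $x\in\mathcal K$. With probability $1-o(1)$, uniformly in $x$, we have $y_0\in\mathcal K_1$, and Lemma 4(i) provides $y\in\mathbb B_0$. By (12), the connected set $\Phi^n(\mathbb B_0)$ meets $\mathcal M_\varrho$. There are two cases.

- If $x$ has saddle type, then with probability at least $1-\varepsilon^{b/2}$ this set misses $\{d_{\mathcal M}=\varrho\}$, by Lemma 4(ii). It is then contained in $\mathcal M_\varrho$.
- Otherwise it has diameter at most $Cr$, by Lemma 4(iii).

In both cases $d_{\mathcal M}(X(n))\le\varrho+2\varepsilon^{1-2b}$. By (G), $\eta\tau\le n+s'<(1+\delta)T$. This proves the second limit.

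*Gradient descent.* Let $\zeta$ be uniform on the unit ball, and let $X_0=y_0=x+\varepsilon\zeta$. Lemma 1 holds surely. The conclusion of Lemma 3(i) follows from the Euler error bound $\eta e^{Hs}$, and that of Lemma 3(ii) follows from the bounded density of $\zeta$. The upper bound is therefore unchanged. In the lower bound, the sequence acquires one extra error of size at most $\varepsilon$ at index $s$, which Lemma 2 permits. ∎

**Proof of Corollary 1.** Fix $\theta'>1$. By Theorem 3 and (9), a run from any point of $\mathcal K$ lies in $\mathcal M_{\varrho/2}$ throughout $[\theta'T,L\ell]$ with probability $1-o(1)$, for any fixed $L$. Applying this to a stationary run gives $\pi_\eta(\mathcal M_{\varrho/2})\to1$.

Let $\theta<1$. By Theorem 3, some initialization gives a run that is outside $\mathcal M_\varrho$ at time $\theta T$ with probability $1-o(1)$. Since $\varrho/\varepsilon\to\infty$, the distance tends to one.

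Let $\theta>1$, and take $\theta'\in(1,\theta)$. Drive a run $X$ from $x$ and a stationary run $X'$ with the same samples. While both lie in $\mathcal M_\varrho$, for small $\eta$,

$$\mathbb E\big[|X_{n+1}-X'_{n+1}|^2\mid X_n,X'_n\big]\le\big((1-0.9\lambda\eta)^2+B^2\eta^2\big)|X_n-X'_n|^2\le(1-\lambda\eta)|X_n-X'_n|^2.$$

Both remain there during $[\theta'T,\theta T]$ with probability $1-o(1)$. The expectation of the final squared distance, restricted to this event, is at most $C\varrho^2e^{-\lambda(\theta-\theta')T}=o(\eta)$. ∎

### A.6 Proof of Theorem 4

*Construction.* Use coordinates $(u,v)$, and let $p_1=(0,0)$, $p_2=(1,0)$ and $p_3=(1,1)$. Near the segments $[-1,1]\times\{0\}$ and $\{1\}\times[-1,1]$, define $f$ respectively in the forms

$$W(u)+\tfrac12a_1(u)v^2\qquad\text{and}\qquad V(v)+\tfrac12a_2(v)(u-1)^2.$$

Both segments are then unions of orbit pieces. Choose the four functions so that the following hold.

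- The $p_i$ are the only critical points on the segments.
- Up to additive constants, $2f$ equals $v^2-u^2$ near $p_1$, $(u-1)^2-v^2$ near $p_2$, and $(v-1)^2-(u-1)^2$ near $p_3$.
- Both $f(-1,0)$ and $f(1,-1)$ are less than $f(p_3)$.

Extend $f$ to a Morse function that equals $u^2+v^2$ far away and is exactly quadratic near each critical point. Let $\mathcal K$ be a large disk, and truncate $f$ outside a larger one.

Next we change the negative eigenvalue at $p_1$ and $p_3$ to $-\kappa$, where $\kappa\in(0,1)$ is chosen below. Let $\chi$ be an even bump function with small support, equal to $1$ near zero and nonincreasing on $[0,\infty)$. Near $p_1$, add

$$-(1-\kappa)\chi(v)\int_{|u|}^\infty t\chi(t)\,dt,$$

and add the translated function near $p_3$. Near $p_1$, the derivative $\partial_uf$ still has the sign of $-u$, and $\partial_vf$ still has the sign of $v$. The same holds at $p_3$ in translated coordinates. Thus no critical point is created, and the segments remain invariant.

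Let the noise be uniform on $\{\pm1\}^2$. Lemma 1 applies, because its proof does not use transversality.

*One saddle.* Around each saddle take a box, aligned with the eigenvectors, on which $f$ is quadratic. Take also a much smaller inner box. A *visit* lasts from an entrance to the inner box until the next exit from the outer box. During a visit, the unstable coordinate, with rate $\mu$, equals

$$(1+\eta\mu)^n(U_0+\varepsilon G_n).$$

Here $G_n$ is an $L^2$-bounded martingale with independent increments of size $O(\varepsilon)$, whose variance is bounded below for $n\ge1/\eta$. The central limit theorem and Doob's inequality give three facts.

(a) With probability $1-o(1)$, uniformly in the entrance point, the visit takes time at most $(\ell+\sqrt\ell)/\mu$ and ends through an unstable side.

(b) If $|U_0|\le\varepsilon^{1-o(1)}$, the visit takes time at least $(1-o(1))\ell/\mu$ with probability $1-o(1)$.

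(c) If $|U_0|\le K\varepsilon$, each unstable side is chosen with probability at least some $c(K)>0$.

Choose the inner boxes so small that each visit ends at a value of $f$ below all values on its inner box. Choose the inner box of $p_3$ also to lie above the levels $f(-1,0)$ and $f(1,-1)$, and below the inner box of $p_1$.

By Lemma 1, $f$ rises by only $o(1)$ over any part of $[0,L\ell]$, so each saddle is visited at most once. Moreover, $f$ drops by a fixed amount over each unit time interval that contains an iterate outside the inner boxes and $\mathcal M_{\varrho_0}$. The time spent outside visits before $\tau$ is therefore $O(1)$.

Let $D_i$ be the duration of the visit to $p_i$, or zero if there is none. By (a), with probability $1-o(1)$,

$$\eta\tau\le C_*\ell+D_1+D_3,\qquad D_1,D_3\le(1/\kappa+1)\ell, \tag{13}$$

where $C_*$ does not depend on $\kappa$. Choose $\kappa$ so small that $\gamma=\kappa$ and $1/\kappa>C_*+4$. Put $c_1=1/\kappa+C_*+3$ and $c_2=2/\kappa-1$.

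*Late noise chooses the route.* Condition on a visit to $p_1$ with $D_1>2\ell$ that ends toward $p_2$. The two coordinates evolve independently during this visit, so at its end $v$ has conditional second moment $O(\eta)$. The transit to $p_2$ takes bounded time along an invariant axis. By the inequalities of Doob and Gronwall, there is a fixed $K$ such that $|v|\le K\varepsilon$ on arrival with conditional probability at least $1/2$. At $p_2$ the coordinate $v$ is unstable. By (c), both exits from $p_2$ have conditional probability bounded below.

By (13), the event $\eta\tau>c_1\ell$ requires both $D_1>2\ell$ and a later visit to $p_3$, up to probability $o(1)$. Leaving $p_1$ to the left, or leaving $p_2$ downward, rules out that visit. Hence $\mathbb P_x(\eta\tau>c_1\ell)\le1-q$ for some $q>0$ and all $x\in\mathcal K$.

Conversely, start at $p_1$. With probability bounded below, the run leaves toward $p_2$ after time $(1-o(1))\ell/\kappa$, arrives with $|v|\le K\varepsilon$, and exits upward. By (b) it spends time $(1-o(1))\ell$ at $p_2$, which contracts $|u-1|$ to $\varepsilon^{1-o(1)}$. This bound survives the transit to $p_3$, so (b) gives $D_3\ge(1-o(1))\ell/\kappa$. Thus $\mathbb P_{p_1}(\eta\tau>c_2\ell)\ge q$, after decreasing $q$ if necessary. ∎

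## B Miscellaneous

**An explicit cutoff location.** Let $A$ be symmetric with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d>0$, put $g=\lambda_1-\lambda_2$, and take

$$f(x)=\tfrac14|x|^4-\tfrac12x^\top Ax,\qquad\mathcal K=\{\lambda_d/2\le|x|^2\le2\lambda_1\}.$$

This is the loss of rank-one matrix factorization. For $A=(I+2x_*x_*^\top)/3$ with $|x_*|=1$, it is also the population loss of Gaussian phase retrieval, up to scaling and an additive constant. The critical manifolds are the spheres $|x|^2=\mu$ in the eigenspaces $E_\mu$, and they satisfy Assumption 1(i).

The direction of $\phi_t(x)$ is that of $e^{tA}x$. The function $h=x^\top A^{-1}x$ satisfies $\dot h=2|x|^2(1-h)$. It follows that, for a critical point $p\in E_\mu$, the manifold $W^u(p)$ is open in the ellipsoid $\{h=1\}$ of the subspace $\mathbb Rp\oplus\bigoplus_{\mu'>\mu}E_{\mu'}$. The stable manifold of the sphere in $E_\nu$ is open in $\bigoplus_{\mu'\le\nu}E_{\mu'}$. The two meet only if $\nu\ge\mu$, and the stable tangent space contains the radial direction. Hence Assumption 1(ii) holds.

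Work in the eigenbasis of $A$. Every ball of radius $r$ contains a point $y$ with $|y_1|\ge r$. Along its orbit, the tangent of the angle to the first axis is at most $Ce^{-gt}/r$, and $h\to1$ at a uniform exponential rate. The orbit therefore enters any fixed tube by time $g^{-1}\log r^{-1}+O(1)$, after which (3) applies with $\lambda=g$.

Conversely, every orbit from $\mathbb B(\sqrt{\lambda_2}\,\mathbf e_2,r)$ has $|y_2(t)|\ge c\,r^{-1}e^{-gt}|y_1(t)|$. Membership in $\mathcal M_\varrho$ requires $|y_2|\le C\varrho|y_1|$. Together these give

$$T(r,\varrho)=g^{-1}\big(\log r^{-1}+\log\varrho^{-1}\big)+o(\log r^{-1}).$$

For any noise satisfying Assumption 2 and $\varrho=\sqrt\eta\log\eta^{-1}$, Theorem 3 places the cutoff at

$$N_\eta=(1+o(1))\,\frac{\log\eta^{-1}}{(\lambda_1-\lambda_2)\,\eta}.$$

This location does not depend on the remaining eigenvalues, although they can produce $d-1$ levels of saddles with arbitrarily weak unstable directions.
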